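\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}
\title{Conewise Linear Lur'e Systems with Fixed Stability Margin and Output Dimension Admit Piecewise Quadratic Lyapunov Functions with Boundedly Many Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise quadratic (PWQ) Lyapunov functions for a high-order plant with a small switching element are usually sought on a conic partition of only a few signals. We determine how many signals this requires. Consider a continuous conewise linear system that switches on $m$ outputs, has mode matrices of norm at most $L$, and satisfies $|x(t)|\le Me^{-\alpha t}|x(0)|$ with $M\ge2$. We prove that the PWQ linear matrix inequalities are feasible on an explicit simplicial partition of $O(m(L/\alpha)\log M)$ output derivatives. The number of cones is bounded independently of the state dimension and of the number of modes. For $m\ge 2$, and for $L/\alpha$ and $M$ above absolute constants, this number of signals is of optimal worst-case order among all continuous PWQ functions on polyhedral conic partitions of linear signals. The upper bound extends to discontinuous systems with sliding modes, provided that the modes agree where the outputs vanish and that $(M,\alpha)$ come from a robust stability estimate.
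\end{abstract}

\section{Introduction}\label{sec:introduction}
A linear plant in feedback with a one-sided spring, a variable-gain controller or a hybrid integrator gives rise to a \emph{conewise linear system} \cite{Johansson03,Camlibel06,Deenen21},
\begin{equation}\label{eq:sys}
\dot x=A_ix,\quad\textup{if } Cx\in\mathcal S_i,
\end{equation}
with state $x\in\R^n$, output matrix $C\in\R^{m\times n}$ and polyhedral cones $\mathcal S_i\subseteq\R^m$, $i\in\mathcal N\coloneqq\{1,\dots,N\}$. In such loops $n$ may be large, whereas $m$ is small. A standard stability certificate for \eqref{eq:sys} is a continuous piecewise quadratic (PWQ) function
\begin{equation}\label{eq:V}
V(x)=x^\top P_jx,\quad\textup{when } Dx\in\mathcal T_j,
\end{equation}
where $D\in\R^{d\times n}$ and the cones $\mathcal T_j$ partition $\R^d$. The matrices $P_j$ are computed from linear matrix inequalities (LMIs) \cite{Johansson98,Iervolino15}. We call $d$ the \emph{partition dimension}.

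A fine partition of $\R^d$ has a number of cones that is exponential in $d$. For this reason, the analysis of reset and hybrid integrator-gain systems is carried out with $d=2$ or $d=3$, regardless of the order of the plant \cite{Zaccarian11,Deenen21,Eijnden22}. Erlandsen, Meijer, Heemels and van den Eijnden \cite{Erlandsen25} proved that, on simplicial partitions, the usual ways of imposing continuity are all exact, also when $d<n$. This leaves open what is lost by taking $d$ much smaller than $n$. Must the partition grow with the order of the plant, and if not, what determines its size?

Existing converse theorems do not answer this question. PWQ functions are universal for linear systems under arbitrary switching \cite{Molchanov89}, and piecewise affine Lyapunov functions can be obtained by interpolation on a triangulation \cite{Giesl14}. Both results use the whole state space. Without a prescribed stability margin, the number of pieces needed under arbitrary switching is unbounded even in fixed dimension \cite{Ahmadi16,Mason22}. For polynomial systems of fixed dimension, the degree of a polynomial Lyapunov function has been bounded in terms of the ratio between Lipschitz constant and decay rate \cite{Peet12}, with a matching lower bound for certain classes in \cite{Zhao26}. Accuracy bounds independent of $n$ are known for the joint spectral radius \cite{Parrilo08}, where switching does not depend on the state. Closest in spirit are \cite{Goulart12,Jones22}, which use Lyapunov functions whose dependence on most of the state is of a simple prescribed form. In particular, Jones and Peet \cite{Jones22} prove a converse theorem for partially quadratic functions. It is local, concerns smooth systems, and takes the non-quadratic variables from a centre manifold.

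In this paper we show that the size of the partition is governed by the stability margin and not by $n$. Let \eqref{eq:sys} be continuous, with $\|A_i\|\le L$ and $|x(t)|\le Me^{-\alpha t}|x(0)|$, $M\ge2$. Then the LMIs are feasible on an explicit partition of dimension
\begin{equation*}
d\le m\,\big\lceil 8(L/\alpha)\log(2M)\big\rceil,
\end{equation*}
whose number of cones is bounded in terms of $m$, $L/\alpha$ and $M$ alone. For $m\ge2$ and sufficiently large $L/\alpha$ and $M$, we also prove that this bound on $d$ is optimal up to an absolute factor. No other choice of $D$ and no refinement of the cones can improve its order. The upper bound carries over to discontinuous systems whose modes agree on $\ker C$, with constants taken from a robust stability estimate. If, in addition, the linear part is symmetric and negative semidefinite, then $d$ can be taken polylogarithmic in $L/\alpha$.

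Section~\ref{sec:preliminaries} fixes the setting, and Section~\ref{sec:lemmas} contains technical lemmas. The two main theorems are stated and discussed in Section~\ref{sec:main} and proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:preliminaries}
This section specifies the systems, the stability estimates and the LMIs to which the results refer.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, or the $L^2$ norm of a signal on the time interval under consideration. The symmetric $n\times n$ matrices form the set $\mathbb S^n$, and those with nonnegative entries form $\mathbb S^n_{\ge0}$. The columns of $D_\perp$ are an orthonormal basis of $\ker D$; blocks involving $D_\perp$ are absent if $\ker D=\{0\}$. Logarithms are natural, $\iu$ is the imaginary unit, and $y_-\coloneqq\max\{-y,0\}$. \emph{Homogeneous} means positively homogeneous, and a \emph{curve} is a Lipschitz function of time. For a locally Lipschitz function $Y$, we set
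\begin{equation*}
Y'(x;v)\coloneqq\limsup_{s\downarrow0}\frac{Y(x+sv)-Y(x)}{s}.
\end{equation*}

\subsection{Systems and stability estimates}
The cones $\mathcal S_i$ are closed, convex and polyhedral, have nonempty interiors, and have union $\mathcal Z\subseteq\R^m$. The matrix $C$ has full row rank, and we choose output coordinates in which $CC^\top=I$. A \emph{solution} of \eqref{eq:sys} is an absolutely continuous function with $Cx(t)\in\mathcal Z$ and
\begin{equation*}
\dot x(t)\in\operatorname{co}\{A_ix(t)\mid Cx(t)\in\mathcal S_i\}
\end{equation*}
almost everywhere, so sliding motions are included. The system is \emph{continuous} if $\mathcal Z=\R^m$ and $A_ix=A_{i'}x$ whenever $Cx\in\mathcal S_i\cap\mathcal S_{i'}$. The following assumption is in force throughout.

\begin{assumption}\label{ass:lure}
The matrices $A_i$, $i\in\mathcal N$, coincide on $\ker C$.
\end{assumption}

Every continuous system satisfies Assumption~\ref{ass:lure}, because all cones contain the origin. Any other system can be made to satisfy it by appending rows to $C$, at the price of a larger $m$.

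Let $A$ be any matrix that coincides with the $A_i$ on $\ker C$, for instance $A=A_1$. Let $L>0$ be an upper bound on $\|A\|$ and on all $\|A_i\|$. Then \eqref{eq:sys} has the Lur'e form
\begin{equation*}
A_i=A+B_iC,\qquad B_i\coloneqq(A_i-A)C^\top,\qquad\|B_i\|\le2L .
\end{equation*}
For $k\ge1$, define
\begin{equation*}
\mathcal K_k\coloneqq\ker C\cap\ker CA\cap\dots\cap\ker CA^{k-1}.
\end{equation*}
This subspace has codimension at most $mk$ and does not depend on the choice of $A$. For $k\ge2$, both $\mathcal K_k$ and $A\mathcal K_k$ are contained in $\mathcal K_{k-1}$.

We use two stability estimates. In both, $M\ge2$, $0<\alpha\le L$, and
\begin{equation*}
\kappa\coloneqq L/\alpha\ge1 .
\end{equation*}
By a fixed stability margin we mean fixed values of $\kappa$ and $M$. The first estimate is
\begin{equation}\label{eq:GES}
|x(t)|\le Me^{-\alpha t}|x(0)|\quad\textup{for all solutions}.
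\end{equation}
For the second, let $\omega(x,v)$ be the Euclidean distance from $(x,v)\in\R^{2n}$ to the normalised graph $\{(\xi,A_i\xi/L)\mid i\in\mathcal N,\ C\xi\in\mathcal S_i\}$. It measures the disturbance and measurement error needed to produce the velocity $Lv$ at $x$. The \emph{robust estimate} is
\begin{equation}\label{eq:robust}
|x(t)|^2\le M^2\Big(e^{-2\alpha t}|x(0)|^2+L\int_0^t\omega\big(x(s),\dot x(s)/L\big)^2ds\Big)\quad\textup{for all curves in }\R^n.
\end{equation}

Rescaling time makes $L=1$ and leaves $\kappa$ and $M$ unchanged. For $L=1$, put $\omega_0(x,v)\coloneqq(|Cx|^2+|v-Ax|^2)^{1/2}$. Then
\begin{subequations}
\begin{align}
\omega(x+w,v+Aw)&=\omega(x,v)\quad\textup{for } w\in\ker C,\label{eq:om1}\\
\omega(x+\tilde x,v+\tilde v)&\le\omega(x,v)+2\omega_0(\tilde x,\tilde v),\label{eq:om2}\\
|v|\le|x|+2\omega(x,v),&\qquad|v-Ax|\le2|Cx|+4\omega(x,v).\label{eq:om3}
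\end{align}
\end{subequations}
Indeed, \eqref{eq:om1} holds because the graph is invariant under these translations. For \eqref{eq:om2}, apply \eqref{eq:om1} with $w=\tilde x-C^\top C\tilde x$ and use that $\omega$ is $1$-Lipschitz. For \eqref{eq:om3}, compare $(x,v)$ with a nearest point of the graph.

\subsection{Partitions and LMIs}
Let $D\in\R^{d\times n}$ satisfy
\begin{equation}\label{eq:D}
DD^\top=I,\qquad\ker D\subseteq\ker C,
\end{equation}
so that $C=CD^\top D$. Let $\{\mathcal T_j\}$ be a partition of $\R^d$ into simplicial cones $\mathcal T_j=R_j\R^d_{\ge0}$, with $R_j$ nonsingular, any two of which meet in a common face. Write $R_j=\bar RE_j$, where $\bar R$ lists the distinct rays of the partition and $E_j$ selects those of $\mathcal T_j$. The function \eqref{eq:V} is called continuous if its formulas agree wherever more than one applies. By \cite[Theorem~1]{Erlandsen25}, this is the case if and only if there is a symmetric matrix $\Phi$ such that
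\begin{subequations}\label{eq:LMI}
\begin{equation}\label{eq:LMIa}
P_j=F_j^\top\Phi F_j,\qquad F_j\coloneqq\begin{bmatrix}E_jR_j^{-1}D\\ D_\perp^\top\end{bmatrix},\qquad\textup{for all } j.
\end{equation}
Call a pair $(i,j)$ \emph{active} if $CD^\top z\in\mathcal S_i$ for some nonzero $z\in\mathcal T_j$. Following \cite{Johansson98}, we search for $\Phi$ and $W_j,U_{ij}\in\mathbb S^d_{\ge0}$ such that
\begin{align}
P_j-D^\top R_j^{-\top}W_jR_j^{-1}D&\succ0\quad\textup{for all } j,\label{eq:LMIb}\\
A_i^\top P_j+P_jA_i+D^\top R_j^{-\top}U_{ij}R_j^{-1}D&\prec0\quad\textup{for all active }(i,j).\label{eq:LMIc}
\end{align}
\end{subequations}

Feasibility of \eqref{eq:LMI} implies exponential stability, sliding motions included. To see this, note that the cones occurring in active pairs cover all values of $Dx$ along a solution. At almost every time, therefore, $\frac{d}{dt}V=2x^\top P_j\dot x$ for one such cone with $Dx\in\mathcal T_j$. If $Dx\ne0$, then $(i,j)$ is active for every $i$ with $Cx\in\mathcal S_i$. If $Dx=0$, then $A_ix$ does not depend on $i$. In both cases \eqref{eq:LMIc} bounds $\frac{d}{dt}V$ by a fixed negative multiple of $|x|^2$.

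Our upper bounds use a single family of partitions, obtained from Freudenthal's triangulation \cite{Freudenthal42}; see \cite{Hafstein23} for the use of such fans in stability analysis. Fix an integer $q\ge1$. On each facet $\{z_a=\pm1\}$ of the cube $[-1,1]^d$, take all simplices in that facet whose vertices have the form
\begin{equation}\label{eq:simplex}
r_0\in q^{-1}\mathbb Z^d,\qquad r_l=r_{l-1}+q^{-1}e_{\pi(l)},\quad l=1,\dots,d-1.
\end{equation}
Here $\pi$ is an ordering of the indices other than $a$, and $e_1,\dots,e_d$ are the coordinate vectors. The cones over these simplices form a simplicial conic partition $\mathcal F_{d,q}$ of $\R^d$ whose cones meet in common faces. It is invariant under $z\mapsto-z$ and has $2\,d!\,(2q)^{d-1}\le(2dq)^d$ cones.

\section{Technical Lemmas}\label{sec:lemmas}
The first lemma is a form of the well-known robustness of homogeneous differential inclusions. It shows that \eqref{eq:robust} does not exclude any exponentially stable system.

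\begin{lemma}\label{lem:robust}
If \eqref{eq:GES} holds for some constants, then \eqref{eq:robust} holds for some, possibly different, constants.
\end{lemma}
\begin{proof}
Let $L=1$, and choose $\tau\ge1$ such that every solution on $[0,\tau]$ satisfies $|x(\tau)|\le|x(0)|/4$. By \eqref{eq:om3} and Gr\"onwall's inequality, every curve on $[0,t]$, $t\le\tau$, satisfies
\begin{equation}\label{eq:gron}
|x(t)|\le e^\tau\big(|x(0)|+2\sqrt\tau\,\|\omega(x,\dot x)\|\big).
\end{equation}
We claim that there is a constant $b$ with $|x(\tau)|\le\frac12|x(0)|+b\|\omega(x,\dot x)\|$ for all curves on $[0,\tau]$. Otherwise, take a violating curve for each $b=1,2,\dots$, scaled so that $|x(0)|+\|\omega(x,\dot x)\|=1$. By \eqref{eq:gron} and \eqref{eq:om3}, these curves are uniformly bounded and their derivatives are bounded in $L^2$. It follows that $\|\omega(x,\dot x)\|\to0$. Along a subsequence, the curves converge uniformly, their derivatives converge weakly, and $\omega\to0$ almost everywhere. By the convergence theorem for upper semicontinuous, convex-valued inclusions \cite[Theorem~1.4.1]{Aubin84}, the limit is a solution. It has $|x(0)|=1$ and $|x(\tau)|\ge1/2$, a contradiction. Iterating the claim, and using \eqref{eq:gron} between multiples of $\tau$, gives \eqref{eq:robust} with $\alpha=(\log2)/\tau$.
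\end{proof}

The next lemma shows that the multipliers in \eqref{eq:LMI} are lossless on narrow cones, even though the corresponding regions of $\R^n$ contain all of $\ker D$. It combines a Schur complement with the simplicial copositivity criterion of \cite{Bundfuss08}.

\begin{lemma}\label{lem:thin}
Let $DD^\top=I$, and let $R\in\R^{d\times d}$ be nonsingular with columns $r_l$ of norm at least one. Let $X\in\mathbb S^n$ and $\theta>0$ satisfy $x^\top Xx\ge\theta|x|^2$ whenever $R^{-1}Dx\ge0$. If $\|X\|\,|r_l-r_{l'}|^2<2\theta$ for all $l,l'$, then there is $U\in\mathbb S^d_{\ge0}$ with $X-D^\top R^{-\top}UR^{-1}D\succ0$.
\end{lemma}
\begin{proof}
Partition $X$ in the orthonormal coordinates $(Dx,D_\perp^\top x)$. Taking $Dx=0$ gives $X_{22}\succeq\theta I$. The Schur complement $S\coloneqq X_{11}-X_{12}X_{22}^{-1}X_{21}$ satisfies $S\preceq\|X\|I$ and $r_l^\top Sr_l=\min_{Dx=r_l}x^\top Xx\ge\theta$. Hence
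\begin{equation*}
2r_l^\top Sr_{l'}=r_l^\top Sr_l+r_{l'}^\top Sr_{l'}-(r_l-r_{l'})^\top S(r_l-r_{l'})>0 .
\end{equation*}
For small $s>0$, the matrix $U\coloneqq R^\top SR-sI$ therefore has nonnegative entries. Since $S-R^{-\top}UR^{-1}=sR^{-\top}R^{-1}\succ0$, the result follows.
\end{proof}

The key lemma converts a Lyapunov function that is quadratic along $\ker D$ into a solution of \eqref{eq:LMI}. The mesh that it requires does not depend on $n$ or $N$.

\begin{lemma}\label{lem:disc}
Let $L=1$, let $D$ satisfy \eqref{eq:D}, and let $\Lambda\ge1$. Consider
\begin{equation}\label{eq:Y}
Y(x)=x^\top Qx+x^\top G(Dx),
\end{equation}
where $Q\in\mathbb S^n$, $\|Q\|\le\Lambda$, and $G:\R^d\to\R^n$ is $\Lambda$-Lipschitz and homogeneous of degree one. Suppose that
\begin{enumerate}[label=(L\ref{lem:disc}.\arabic*),leftmargin=4em]
\item\label{item:pos} $Y(x)\ge|x|^2/\Lambda$ for all $x$;
\item\label{item:dec} $Y'(x;v)\le-|x|^2/\Lambda$ whenever $\omega(x,v)\le|x|/\Lambda$.
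\end{enumerate}
Then \eqref{eq:LMI} is feasible on $\mathcal F_{d,q}$ for every $q\ge(13d\Lambda)^4$.
\end{lemma}
\begin{proof}
For $J\in\R^{n\times d}$, put $P[J]\coloneqq Q+\frac12(JD+D^\top J^\top)$. The Jacobian $J(z)$ of $G$ exists almost everywhere, is constant along rays, and satisfies $\|J(z)\|\le\Lambda$ and $J(z)z=G(z)$. Consequently, whenever $J(Dx)$ exists,
\begin{equation}\label{eq:euler}
Y(x)=x^\top P[J(Dx)]x,\qquad Y'(x;v)=2x^\top P[J(Dx)]v .
\end{equation}

{\bf Interpolation:} Put $\eta\coloneqq q^{-1/2}\le1/(160d^2\Lambda^2)$. Let $\bar G(z)$ and $\bar J(z)$ be the averages of $G(z+u)$ and $J(z+u)$ over $u\in[-\eta,\eta]^d$. Then $\bar J$ is the Jacobian of $\bar G$. Estimating the volume of the symmetric difference of two cubes gives
\begin{equation}\label{eq:Jlip}
\|\bar J(z)-\bar J(z')\|\le\Lambda d\,|z-z'|_\infty/\eta .
\end{equation}
Let $\mathcal T_j$ be the cone over the simplex \eqref{eq:simplex}. Define $J_j\in\R^{n\times d}$ by $J_jr_l=\bar G(r_l)$ for $l=0,\dots,d-1$, and set $P_j\coloneqq P[J_j]$. The maps $z\mapsto J_jz$ agree at common vertices, and hence on common faces. Thus \eqref{eq:V} is continuous, and \eqref{eq:LMIa} holds for some $\Phi$.

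Let $\Delta\coloneqq J_j-\bar J(r_0)$. The vector $J_je_{\pi(l)}$ is the average of $\bar Je_{\pi(l)}$ along the edge from $r_{l-1}$ to $r_l$. The simplex has $|\cdot|_\infty$-diameter at most $\eta^2$, so \eqref{eq:Jlip} gives $|\Delta e_b|\le\Lambda d\eta$ for $b\ne a$. Moreover, $\Delta r_0$ is the average of $J(r_0+u)u$, so $|\Delta r_0|\le\Lambda d\eta$. Since $\pm e_a=r_0-\sum_{b\ne a}(r_0)_be_b$, we obtain $|\Delta e_a|\le\Lambda d^2\eta$. Therefore
\begin{equation}\label{eq:Delta}
\|\Delta\|\le2\Lambda d^2\eta,\qquad\|P_j\|\le3\Lambda .
\end{equation}

{\bf Inequalities on a cone:} Let $|x|=1$ with $0\ne z\coloneqq Dx\in\mathcal T_j$. Put $\rho\coloneqq|z|_\infty\le1$, so that $z/\rho$ lies in the simplex. For $u\in[-\eta,\eta]^d$, define
\begin{equation*}
x_u\coloneqq x+D^\top\big(\rho(r_0+u)-z\big).
\end{equation*}
Then $Dx_u=\rho(r_0+u)$ and $|x_u-x|\le2d\eta\le1/2$. If $(i,j)$ is active, choose $z^*$ in the simplex with $CD^\top z^*\in\mathcal S_i$, and put $x^*\coloneqq x+D^\top(\rho z^*-z)$. Then $Cx^*\in\mathcal S_i$, $|x^*-x|\le d\eta$, and
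\begin{equation*}
\omega(x_u,A_ix^*)\le|x_u-x^*|\le2d\eta\le|x_u|/\Lambda .
\end{equation*}
By \ref{item:pos}, \ref{item:dec} and \eqref{eq:euler}, for almost every $u$,
\begin{equation*}
x_u^\top P[J(r_0+u)]x_u\ge\frac1{4\Lambda},\qquad 2x_u^\top P[J(r_0+u)]A_ix^*\le-\frac1{4\Lambda}.
\end{equation*}
Since $\|P[J(r_0+u)]\|\le2\Lambda$, replacing $x_u$ and $x^*$ by $x$ changes each left-hand side by at most $16\Lambda d\eta$. Next, average over $u$ and replace $\bar J(r_0)$ by $J_j$. By \eqref{eq:Delta}, this costs at most $4\Lambda d^2\eta$. The total error is at most $20\Lambda d^2\eta\le1/(8\Lambda)$. By homogeneity and continuity,
\begin{equation*}
x^\top P_jx\ge\frac{|x|^2}{8\Lambda},\qquad-x^\top(A_i^\top P_j+P_jA_i)x\ge\frac{|x|^2}{8\Lambda}\qquad\textup{whenever }Dx\in\mathcal T_j .
\end{equation*}
The first inequality holds for all $j$, and the second for all active pairs.

{\bf Multipliers:} Both matrices have norm at most $6\Lambda$. The vertices satisfy $|r_l|\ge1$ and $6\Lambda|r_l-r_{l'}|^2\le6\Lambda d\eta^4<1/(4\Lambda)$. Lemma~\ref{lem:thin} with $\theta=1/(8\Lambda)$ yields \eqref{eq:LMIb} and \eqref{eq:LMIc}.
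\end{proof}

Functions of $Dx$ alone can be absorbed into \eqref{eq:Y}. Let $h:\R^d\to\R$ be locally Lipschitz and homogeneous of degree two, with $|\nabla h(z)|\le\lambda|z|$ almost everywhere. Then
\begin{equation}\label{eq:absorb}
h(Dx)=x^\top G_h(Dx),\qquad G_h(z)\coloneqq h(z)D^\top z/|z|^2,\quad G_h(0)\coloneqq0 .
\end{equation}
The map $G_h$ is $2\lambda$-Lipschitz, because $|h(z)|\le\lambda|z|^2/2$ and the Jacobian of $z/|z|^2$ has norm $|z|^{-2}$.

The last lemma, needed for the lower bound, provides a nonnegative kernel with a prescribed frequency response on a band.

\begin{lemma}\label{lem:kernel}
For all integers $\ell,\nu\ge1$, there is a real trigonometric polynomial $g(\theta)=\sum_{|j|\le8\nu}\hat g_je^{\iu j\theta}$ such that $g\ge0$, $\hat g_0\le18\cdot9^\ell$, and $\hat g_j=(1+\iu j/\nu)^\ell$ for $5\nu\le|j|\le7\nu$.
\end{lemma}
\begin{proof}
Norms and convolutions refer to the normalised measure on the circle. The Fej\'er kernel $\Psi_p$, with coefficients $\max\{1-|j|/p,0\}$, is nonnegative and has mean one. The de la Vall\'ee Poussin kernel $2\Psi_{2p}-\Psi_p$ has coefficients equal to one for $|j|\le p$ and to zero for $|j|\ge2p$. Define
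\begin{equation*}
g_1\coloneqq(1+\nu^{-1}\partial_\theta)^\ell\big[e^{6\iu\nu\theta}(2\Psi_{2\nu}-\Psi_\nu)\big].
\end{equation*}
Its frequencies lie in $(4\nu,8\nu)$, and its coefficients equal $(1+\iu j/\nu)^\ell$ for $5\nu\le j\le7\nu$. Bernstein's inequality states that $\|\partial_\theta f\|_{L^1}\le p\|f\|_{L^1}$ for trigonometric polynomials $f$ of degree at most $p$ \cite[Ch.~X]{Zygmund}. It gives $\|g_1\|_{L^1}\le3\cdot9^\ell$.

Convolution with $2\Psi_{4\nu}-\Psi_{2\nu}$ leaves $e^{-6\iu\nu\theta}g_1$ unchanged. Hence
\begin{equation*}
|g_1|\le g_2\coloneqq|g_1|*(2\Psi_{4\nu}+\Psi_{2\nu}).
\end{equation*}
The function $g_2$ has frequencies in $(-4\nu,4\nu)$ and mean at most $9^{\ell+1}$. Thus $g\coloneqq2g_2+2\operatorname{Re}g_1$ has the required properties.
\end{proof}

\section{Size of the Partition}\label{sec:main}
We now state the main results. The first bounds the size of a partition on which the LMIs are feasible. Recall that $\kappa=L/\alpha$ and that $\mathcal F_{d,q}$ has at most $(2dq)^d$ cones.

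\begin{theorem}\label{thm:1}
There is an absolute constant $c$ such that the following statements hold for every system \eqref{eq:sys} satisfying Assumption~\ref{ass:lure}, whatever the values of $n$ and $N$.
\begin{enumerate}[label=(T\ref{thm:1}.\arabic*),leftmargin=4em]
\item\label{item:cont} Suppose that the system is continuous and satisfies \eqref{eq:GES}. Let $k\ge8\kappa\log(2M)$, and let $D$ have orthonormal rows and kernel $\mathcal K_k$, so that $d\le mk$. Then \eqref{eq:LMI} is feasible on $\mathcal F_{d,q}$ for every $q\ge(728d)^4(2M)^{8\kappa}$.
\item\label{item:gen} Suppose that the system, continuous or not, satisfies \eqref{eq:robust}. Let $k\ge c\,\kappa\log M$, and let $D$ have orthonormal rows and kernel $\mathcal K_k$. Then \eqref{eq:LMI} is feasible on $\mathcal F_{d,q}$ for every $q\ge(dM\kappa)^c$.
\item\label{item:sym} Suppose that \eqref{eq:robust} holds and $A=A^\top\preceq0$. Then there is a matrix $D$ satisfying \eqref{eq:D}, with $d\le c\,m\log^2(M\kappa)$, such that \eqref{eq:LMI} is feasible on $\mathcal F_{d,q}$ for every $q\ge(dM\kappa)^c$.
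\end{enumerate}
\end{theorem}

The second result shows that the partition dimension in \ref{item:cont} has the right order in all three parameters simultaneously.

\begin{theorem}\label{thm:2}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $\kappa=L/\alpha\ge10^4$ and $M\ge10^{24}$. Then there is a continuous system \eqref{eq:sys} with at most $m$ outputs, satisfying $\|A_i\|\le L$ and \eqref{eq:GES}, for which the following holds. Let $D\in\R^{d\times n}$ be any matrix, and let $\{\mathcal T_j\}$ be any finite family of polyhedral cones covering $\R^d$. If a continuous function \eqref{eq:V} is positive definite and nonincreasing along all solutions, then
\begin{equation*}
d\ge c_0\,m\,\kappa\log M .
\end{equation*}
\end{theorem}

Some comments are in order before we turn to the proofs.
\begin{enumerate}
\item For continuous systems of unrestricted order, in the parameter range of Theorem~\ref{thm:2}, the worst-case partition dimension is
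\begin{equation*}
\Theta\big(m\,(L/\alpha)\log M\big).
\end{equation*}
The order is the same whether one asks for a continuous PWQ Lyapunov function or for a solution of \eqref{eq:LMI}. It is a time-bandwidth product: $m$ signals of bandwidth $L$ are observed during the time $\log(2M)/\alpha$ in which \eqref{eq:GES} halves the state.
\item For fixed $m$, $\kappa$ and $M$, item \ref{item:cont} gives one semidefinite program with $O(N)$ LMIs of size $n\times n$ and $O(n^2+N)$ variables. Its feasibility proves stability, and its infeasibility proves that \eqref{eq:GES} fails. The constants hidden here are very large and have not been optimised, so the result concerns scaling and is not a recommendation for the mesh.
\item By Theorem~\ref{thm:2}, refining a partition of the switching outputs may never succeed, even for a continuous system whose modes are the four quadrants of a plane. In that case more signals are needed, and by Theorem~\ref{thm:1} the derivatives $CAx,CA^2x,\dots$ are always adequate.
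\item The partition $\mathcal F_{d,q}$ is not aligned with the cones $\mathcal S_i$. If one mode per cone is preferred, the cones can be subdivided. Feasibility is inherited, since a subcone has ray matrix $R_j\Theta$ with $\Theta\ge0$, and one can use the multipliers $\Theta^\top W_j\Theta$ and $\Theta^\top U_{ij}\Theta$.
\item We do not claim that the number of cones is optimal. A triangulated $(d-1)$-sphere with a free simplicial involution has at least $2^d$ facets \cite{Stanley87}. For fixed $m$ and $M$ as in Theorem~\ref{thm:2}, the worst-case number of cones of a centrally symmetric simplicial partition therefore lies between $2^{\Omega(\kappa)}$ and $2^{O(\kappa^2)}$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}
We first prove \ref{item:cont}. We then derive a criterion on $\ker D$ from which \ref{item:gen} and \ref{item:sym} follow. In each case the aim is to verify the hypotheses of Lemma~\ref{lem:disc}. Rescaling time does not affect feasibility of \eqref{eq:LMI}, so we take $L=1$ and $\alpha=1/\kappa$. We write $\Pi\coloneqq D^\top D$ and decompose
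\begin{equation*}
x=\bar x+w,\qquad\bar x\coloneqq\Pi x,\quad w\in\ker D .
\end{equation*}

{\bf Proof of \ref{item:cont}.} The vector field $f$ is $1$-Lipschitz and can be written as $f(x)=Ax+\psi(Cx)$, where $\psi(y)\coloneqq f(C^\top y)-AC^\top y$ is $2$-Lipschitz. Its flow $\varphi_t$ is homogeneous of degree one and $e^t$-Lipschitz. Put
\begin{equation*}
T\coloneqq\kappa\log(2M)\ge1,\qquad\varepsilon\coloneqq2e^{-7T}.
\end{equation*}

We first show that the flow is almost affine in the directions of $\mathcal K_{k-1}$. For $v\in\mathcal K_{k-1}$, the exponential series gives
\begin{equation}\label{eq:taylor}
|Ce^{At}v|\le e^t\frac{t^{k-1}}{(k-1)!}|v| .
\end{equation}
The curve $\xi(t)\coloneqq\varphi_t(x)+e^{At}v$ satisfies $|\dot\xi-f(\xi)|\le2|Ce^{At}v|$. By Gr\"onwall's inequality, $|\xi(t)-\varphi_t(x+v)|\le2e^tt^k|v|/k!$. Since $k\ge8T\ge e^2T$, we have $T^k/k!\le(eT/k)^k\le e^{-k}$. Therefore
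\begin{equation}\label{eq:affine}
|\varphi_t(x+v)-\varphi_t(x)-e^{At}v|\le\varepsilon|v|\qquad(x\in\R^n,\ v\in\mathcal K_{k-1},\ 0\le t\le T).
\end{equation}

We now use the classical finite-horizon converse construction, with the flow replaced by a map that is exactly affine along $\ker D=\mathcal K_k$:
\begin{equation*}
\chi_t(x)\coloneqq\varphi_t(\bar x)+e^{At}w,\qquad Y(x)\coloneqq\int_0^T|\chi_t(x)|^2dt .
\end{equation*}
By \eqref{eq:affine}, $|\chi_t(x)-\varphi_t(x)|\le\varepsilon|x|$ on $[0,T]$. Together with \eqref{eq:GES}, this gives $|\chi_t(x)|\le e^T|x|$ on $[0,T]$ and $|\chi_T(x)|\le(\frac12+\varepsilon)|x|$. Since $|\varphi_t(x)|\ge e^{-t}|x|$, we also have $|\chi_t(x)|\ge|x|/3$ for $t\le1$. Hence $Y(x)\ge|x|^2/9$.

To bound the derivative of $Y$, note that $f(x)=f(\bar x)+Aw$. Thus
\begin{equation*}
v_1\coloneqq\Pi f(x)-f(\bar x)=Aw-(I-\Pi)f(x)
\end{equation*}
belongs to $\mathcal K_{k-1}$ and satisfies $|v_1|\le2|x|$. For $s>0$ and $t\in[0,T]$, \eqref{eq:affine} gives
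\begin{align*}
\chi_t(x+sf(x))&=\varphi_t\big(\bar x+sf(\bar x)+sv_1\big)+e^{At}(w+sAw-sv_1)\\
&=\varphi_t\big(\bar x+sf(\bar x)\big)+e^{At}(w+sAw)+\zeta\\
&=\chi_{t+s}(x)+\zeta+O(s^2),
\end{align*}
where $|\zeta|\le2s\varepsilon|x|$ and the term $O(s^2)$ is uniform in $t$. As $\chi_0(x)=x$, it follows that
\begin{equation}\label{eq:Ydot}
Y'(x;f(x))\le|\chi_T(x)|^2-|x|^2+4\varepsilon Te^T|x|^2\le-\tfrac12|x|^2 .
\end{equation}

Expanding the square shows that $Y$ has the form \eqref{eq:Y}, with
\begin{equation*}
Q=(I-\Pi)\Big(\int_0^Te^{A^\top t}e^{At}dt\Big)(I-\Pi),\qquad
G(z)=2(I-\Pi)\int_0^Te^{A^\top t}\varphi_t(D^\top z)\,dt+G_h(z).
\end{equation*}
Here $G_h$ is given by \eqref{eq:absorb} for $h(z)\coloneqq\int_0^T|\varphi_t(D^\top z)|^2dt$, which satisfies $|\nabla h(z)|\le e^{2T}|z|$. Hence $\|Q\|\le e^{2T}/2$, the map $G$ is $3e^{2T}$-Lipschitz, and $|\nabla Y(x)|\le7e^{2T}|x|$ almost everywhere. Since $f$ is $1$-Lipschitz, $|v-f(x)|\le2\omega(x,v)$. So \eqref{eq:Ydot} yields
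\begin{equation*}
Y'(x;v)\le-\tfrac12|x|^2+14e^{2T}|x|\,\omega(x,v).
\end{equation*}
All hypotheses of Lemma~\ref{lem:disc} hold with $\Lambda=56e^{2T}=56(2M)^{2\kappa}$. This proves \ref{item:cont}.

{\bf A criterion on $\ker D$.} From now on, assume \eqref{eq:robust}, and redefine the constants as
\begin{equation*}
T\coloneqq3\kappa\log(4M),\quad\varepsilon\coloneqq(8M)^{-4},\quad\Gamma\coloneqq M^2T,\quad\gamma\coloneqq\Gamma\Big(1+\frac{M^2}{\varepsilon}\Big),\quad\delta\coloneqq\frac{\varepsilon}{20\gamma}.
\end{equation*}
Then $M^2e^{-2\alpha T}=\varepsilon$. As $M\kappa\ge2$, the numbers $T$, $1/\varepsilon$, $\gamma$ and $1/\delta$ are all bounded by an absolute power of $M\kappa$. Suppose that $D$ satisfies \eqref{eq:D} and
\begin{equation}\label{eq:silent}
\int_0^T\big(|Ce^{At}w|^2+|Ce^{At}Aw|^2\big)dt\le\delta^2|w|^2\qquad\textup{for all }w\in\ker D .
\end{equation}
We show that Lemma~\ref{lem:disc} then applies with $\Lambda=(M\kappa)^{c_1}$, for an absolute constant $c_1$. The function $Y$ will be the sum of two terms, modelled on Willems' required supply and available storage \cite{Willems72}.

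\emph{The quadratic term.} Define
\begin{equation*}
x^\top Px\coloneqq\inf\int_{-\infty}^0\omega_0(p,\dot p)^2dt,
\end{equation*}
where the infimum is over curves $p$ on $(-\infty,0]$ with bounded support and $p(0)=x$. This is a quadratic form in $x$, being the infimum of a nonnegative quadratic form over the fibres of a surjective linear map. The curve $p(t)=\max\{1+t,0\}x$ gives $P\preceq3I$. By \eqref{eq:om2}, $\omega\le2\omega_0$, so \eqref{eq:robust} gives $P\succeq I/(4M^2)$.

Prolonging a curve by a short segment with velocity $v$ shows that $2x^\top Pv\le\omega_0(x,v)^2$. The choice $v=Ax+Px$ yields $2x^\top PAx\le|Cx|^2-|Px|^2$. For arbitrary $v$, using \eqref{eq:om3}, we obtain
\begin{align}
2x^\top Pv&\le|Cx|^2-\tfrac12|Px|^2+2|v-Ax|^2\nonumber\\
&\le17|Cx|^2+64\,\omega(x,v)^2-128\varepsilon|x|^2 .\label{eq:Pdot}
\end{align}

\emph{The non-quadratic term.} Define
\begin{equation*}
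H(x)\coloneqq\sup\int_0^\tau\big(|C\xi|^2-\gamma\,\omega(\xi,\dot\xi)^2\big)dt,
\end{equation*}
where the supremum is over $\tau\in[0,T]$ and curves $\xi$ on $[0,\tau]$ with $\xi(0)=x$. We call the integral the payoff of $\xi$. The function $H$ is homogeneous of degree two. Taking $\tau=0$ shows that $H\ge0$, and that only curves with nonnegative payoff need be considered.

With $\Omega\coloneqq\|\omega(\xi,\dot\xi)\|^2$, estimate \eqref{eq:robust} gives $\|C\xi\|^2\le\Gamma(|x|^2+\Omega)$. The payoff is thus at most $\Gamma(|x|^2-M^2\Omega/\varepsilon)$. So $H$ is finite, and every curve with nonnegative payoff satisfies
\begin{equation}\label{eq:good}
M^2\Omega\le\varepsilon|x|^2,\qquad\|C\xi\|^2\le2\Gamma|x|^2,\qquad|\xi(t)|^2\le(M^2e^{-2\alpha t}+\varepsilon)|x|^2 .
\end{equation}

Let $\sigma(v)$ be the infimum of $\|\omega_0(p,\dot p)\|$ over curves $p$ on $[0,T]$ with $p(0)=v$. This is a seminorm, and the curves $p(t)=v$ and $p(t)=e^{At}v$ show that
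\begin{equation}\label{eq:sigma}
\sigma(v)^2\le2T|v|^2,\qquad\sigma(v)^2\le\int_0^T|Ce^{At}v|^2dt .
\end{equation}
Add such a curve $p$, with $\sigma_p\coloneqq\|\omega_0(p,\dot p)\|$, to a curve from $x$ with nonnegative payoff. By \eqref{eq:om2} and \eqref{eq:good}, the payoff drops by at most
\begin{equation*}
2\sqrt{2\Gamma}\,|x|\sigma_p+4\gamma\sqrt\Omega\,\sigma_p+4\gamma\sigma_p^2\le5\gamma\sigma_p(|x|+\sigma_p).
\end{equation*}
Applying this also with the roles of $x$ and $x+v$ exchanged gives
\begin{equation}\label{eq:Hlip}
|H(x+v)-H(x)|\le5\gamma\,\sigma(v)\big(|x|+|v|+\sigma(v)\big).
\end{equation}
In particular, $H$ is locally Lipschitz, and $h(z)\coloneqq H(D^\top z)$ satisfies $|\nabla h(z)|\le5\gamma\sqrt{2T}\,|z|$ almost everywhere.

Next, take a curve from $x+sv$ with nonnegative payoff. Put the segment $x+tv$, $0\le t\le s$, in front of it, and stop the resulting curve at time $T$ if it is longer than that. By \eqref{eq:good}, the discarded piece has payoff at most $s(M^2e^{-2\alpha(T-s)}+\varepsilon)|x+sv|^2$. Taking the supremum over curves and letting $s\downarrow0$ gives
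\begin{equation}\label{eq:Hdot}
H'(x;v)\le-|Cx|^2+\gamma\,\omega(x,v)^2+2\varepsilon|x|^2 .
\end{equation}

\emph{The sum.} Let $Y(x)\coloneqq x^\top Px+17H(\Pi x)$. Suppose that $\omega(x,v)\le|x|$, so that $|v|\le3|x|$ by \eqref{eq:om3}. Write
\begin{equation*}
\Pi v=(v-Aw)+v_1,\qquad v_1\coloneqq Aw-(I-\Pi)v .
\end{equation*}
By \eqref{eq:silent} and \eqref{eq:sigma}, $\sigma(v_1)\le\delta(|x|+|v|)\le4\delta|x|$. Moreover, $C\bar x=Cx$, and $\omega(\bar x,v-Aw)=\omega(x,v)$ by \eqref{eq:om1}. Hence \eqref{eq:Hlip} and \eqref{eq:Hdot} give
\begin{equation*}
H'(\bar x;\Pi v)\le H'(\bar x;v-Aw)+20\gamma\delta|x|^2\le-|Cx|^2+\gamma\,\omega(x,v)^2+3\varepsilon|x|^2 .
\end{equation*}
On combining this with \eqref{eq:Pdot}, the terms $|Cx|^2$ cancel, and
\begin{equation*}
Y'(x;v)\le-77\varepsilon|x|^2+(64+17\gamma)\,\omega(x,v)^2 .
\end{equation*}
We also have $Y(x)\ge|x|^2/(4M^2)$. By \eqref{eq:absorb}, $Y$ has the form \eqref{eq:Y} with $Q=P$ and $G=17G_h$, which is $170\gamma\sqrt{2T}$-Lipschitz. All hypotheses of Lemma~\ref{lem:disc} therefore hold with $\Lambda=(M\kappa)^{c_1}$, for a sufficiently large absolute constant $c_1$. For $c\ge4c_1+16$ we have $(13d\Lambda)^4\le(dM\kappa)^c$. It remains to verify \eqref{eq:silent} in the two cases.

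{\bf Proof of \ref{item:gen}.} For $w\in\mathcal K_k$, both $w$ and $Aw$ lie in $\mathcal K_{k-1}$ and have norm at most $|w|$. If $k-1\ge8T$, then $T^{k-1}/(k-1)!\le e^{-(k-1)}$. By \eqref{eq:taylor}, the integral in \eqref{eq:silent} is then at most
\begin{equation*}
2Te^{2T-2(k-1)}|w|^2\le e^{4T-2(k-1)}|w|^2 .
\end{equation*}
Thus \eqref{eq:silent} holds once $k\ge1+8T+\log(1/\delta)$. This threshold is at most an absolute multiple of $\kappa\log M$.

{\bf Proof of \ref{item:sym}.} Since $-I\preceq A\preceq0$, the spectral theorem gives $\|A^le^{At}\|\le\min\{1,l!/t^l\}$ for $t>0$. Put $t_0\coloneqq0$ and $t_p\coloneqq(3/2)^{p-1}$ for $p\ge1$. For an integer $l\ge1$, let $D$ have orthonormal rows and
\begin{equation*}
\ker D=\{w\mid CA^je^{At_p}w=0\textup{ for all }0\le j\le l\textup{ and all }p\textup{ with }t_p\le T\}.
\end{equation*}
Then \eqref{eq:D} holds. For $w\in\ker D$ and $v\in\{w,Aw\}$, the derivatives of $Ce^{At}v$ of orders below $l$ vanish at these nodes. On $[t_p,t_{p+1}]$ with $p\ge1$ and $t_p\le T$, Taylor's theorem gives
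\begin{equation*}
|Ce^{At}v|\le\frac{(t_p/2)^l}{l!}\,\frac{l!}{t_p^l}\,|w|=2^{-l}|w| .
\end{equation*}
On $[0,1]$ it gives the bound $|w|/l!\le2^{1-l}|w|$. The integral in \eqref{eq:silent} is therefore at most $8T4^{-l}|w|^2$, and it suffices to take $l=O(\log(M\kappa))$. There are $O(\log(M\kappa))$ nodes, so $d=O(m\log^2(M\kappa))$. This completes the proof of Theorem~\ref{thm:1}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}\label{sec:proof2}
The system consists of pairs of linear blocks, each of which stores a periodic signal. The negative part of the signal in one block is amplified and written, with positive sign, into the other. What has been written cannot trigger further writing, and this makes the system stable. However, the \emph{difference} between the responses to opposite signals behaves as in an unstable linear loop, and a function that is quadratic along $\ker D$ is sensitive to that difference.

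{\bf Construction.} Define
\begin{equation*}
s\coloneqq\lfloor m/2\rfloor,\qquad\ell\coloneqq\Big\lfloor\frac{\log M}{\log10^6}\Big\rfloor\ge4,\qquad\nu\coloneqq\Big\lfloor\frac{\kappa\ell}{1600\pi}\Big\rfloor\ge\ell,\qquad T\coloneqq2\pi\nu .
\end{equation*}
Let $\mathcal H$ be the space of real functions $w(r)=\sum_{|j|\le8\nu}\hat w_je^{\iu jr/\nu}$, with the Euclidean norm $|w|^2\coloneqq\int_0^Tw(r)^2dr=T\sum_j|\hat w_j|^2$. With $g$ from Lemma~\ref{lem:kernel}, put $b(r)\coloneqq g(r/\nu)/(18\cdot9^\ell\,T)$. Then $b\in\mathcal H$, $b\ge0$ and $\int_0^Tb(r)\,dr\le1$.

A \emph{block} is the linear system with state $\xi=(a,w)\in\R^\ell\times\mathcal H$, input $u$ and output $y$, given by
\begin{equation}\label{eq:block}
\dot a_l=-a_l+100\,a_{l-1}\quad(l=1,\dots,\ell),\qquad\dot w=\partial_rw+a_\ell\,b,\qquad y=w|_{r=0},
\end{equation}
where $a_0\coloneqq u$. Writing $w_t$ for the second component at time $t$, we have
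\begin{equation}\label{eq:memory}
w_t(r)=w_0(r+t)+\int_0^tb(r+t-\tau)\,a_\ell(\tau)\,d\tau .
\end{equation}
In particular, a block that starts at rest and receives a nonnegative input has a nonnegative output.

Connect two blocks, labelled $1$ and $2$, by
\begin{equation}\label{eq:loop}
u^{(1)}=(y^{(2)})_-,\qquad u^{(2)}=(y^{(1)})_- .
\end{equation}
Take $s$ independent copies of this pair, and let $f_0$ be the resulting vector field. Our system is
\begin{equation}\label{eq:hard}
\dot x=f_0(x)-(\ell/T)\,x .
\end{equation}
It is a continuous conewise linear system with $2s\le m$ outputs, whose cones are the orthants of $\R^{2s}$. By homogeneity, its flow is $\varphi_t=e^{-\ell t/T}\varphi^0_t$, where $\varphi^0_t$ is the flow of $f_0$.

The operator $\partial_r$ has norm at most $8$ on $\mathcal H$. Since $(16\nu+1)/T<4$ and $|\hat b_j|\le1/T$, we have $|w(0)|\le2|w|$ and $|b|\le2$. Also $\ell/T\le1$. Every mode matrix of \eqref{eq:hard} therefore has norm at most $8+100+2+200+1\le400$.

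{\bf Stability.} Fix $t\ge0$, let $p\coloneqq\lfloor t/T\rfloor+1\le e^{t/T}$, and take signal norms over $[0,t]$. In a single block, both $|a_l(t)|$ and $\|a_l\|$ are at most $|a_l(0)|+100\|a_{l-1}\|$. By induction, both are at most $100^l(|a(0)|+\|u\|)$.

Split the integral in \eqref{eq:memory} into $p$ intervals of length at most $T$ and apply Young's inequality for periodic convolutions to each. This gives $|w_t|\le|w_0|+\sqrt p\,\|a_\ell\|$. Young's inequality on $[0,t]$ gives $\|y\|\le\sqrt p\,|w_0|+p\|a_\ell\|$. Denoting by $y_{\mathrm{free}}$ the output for the same initial state and zero input, we obtain
\begin{equation}\label{eq:blockbound}
|\xi(t)|\le4p\,100^\ell\big(|\xi(0)|+\|u\|\big),\qquad\|y_{\mathrm{free}}\|\le2p\,100^\ell|\xi(0)| .
\end{equation}

In the loop \eqref{eq:loop}, both inputs are nonnegative. Hence $y^{(2)}\ge y^{(2)}_{\mathrm{free}}$, and so $0\le u^{(1)}\le|y^{(2)}_{\mathrm{free}}|$. The same holds with the labels exchanged. Inserting this into \eqref{eq:blockbound} and summing squares over all blocks gives $|\varphi^0_t(x)|\le12p^2\,100^{2\ell}|x|$. Consequently,
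\begin{equation*}
|\varphi_t(x)|\le10^{6\ell}e^{-(\ell-2)t/T}|x|\le Me^{-400t/\kappa}|x|,
\end{equation*}
because $(\ell-2)/T\ge\ell/(4\pi\nu)\ge400/\kappa$. Thus \eqref{eq:GES} holds with $L=400$ and $\alpha=L/\kappa$. Other values of $L$ are obtained by rescaling time.

{\bf An exact amplification.} Let $\mathcal W\subseteq\mathcal H$ be the subspace of all $w$ with the following two properties:
\begin{enumerate}[label=(\roman*)]
\item $\hat w_j=0$ unless $5\nu\le|j|\le7\nu$;
\item the input $u(t)=w(t)$ steers $a(0)=0$ to $a(T)=0$.
\end{enumerate}
The first condition defines a real space of dimension $4\nu+2$, and the second consists of $\ell$ linear equations. Hence $\dim\mathcal W\ge3\nu$.

Drive a block from rest with $u(t)=w(t)$, where $w\in\mathcal W$. Since $a(0)=a(T)=0$, integration by parts in \eqref{eq:block} produces no boundary terms, and
\begin{equation*}
\int_0^Ta_\ell(t)e^{-\iu jt/\nu}dt=\Big(\frac{100}{1+\iu j/\nu}\Big)^{\ell}\,T\hat w_j .
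\end{equation*}
By \eqref{eq:memory}, the $j$-th coefficient of $w_T$ equals this number times $\hat b_j$. By Lemma~\ref{lem:kernel}, the state of the block at time $T$ is therefore exactly $(0,\mu w)$, where
\begin{equation}\label{eq:mu}
\mu\coloneqq\frac{100^\ell}{18\cdot9^\ell}\ge4e^\ell>2(1+e^\ell).
\end{equation}
Here we used $100/(9e)>3$ and $3^\ell\ge81$.

For $w\in\mathcal W^s$, let $\iota_1w$ be the state in which the first block of each copy is $(0,\tilde w)$, with $\tilde w$ the corresponding component of $w$, and all second blocks are at rest. Define $\iota_2w$ with the roles of the blocks exchanged.

Start $f_0$ at $\pm\iota_1w$ and consider one copy. Let block $1$ evolve with zero input, so that $y^{(1)}(t)=\pm\tilde w(t)$, and let block $2$ be driven by $(\pm\tilde w(t))_-$. Then $y^{(2)}\ge0$, so \eqref{eq:loop} is satisfied. By uniqueness, this is the solution. At time $T$, block $1$ has returned to its initial state. The inputs of block $2$ in the two solutions differ by $\tilde w_--(-\tilde w)_-=-\tilde w$, so its final states differ by $(0,-\mu\tilde w)$. We conclude that
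\begin{equation}\label{eq:exact}
\tfrac12\big(\varphi_T(\iota_1w)-\varphi_T(-\iota_1w)\big)=e^{-\ell}\Big(\iota_1w-\frac\mu2\,\iota_2w\Big).
\end{equation}
The same identity holds with $\iota_1$ and $\iota_2$ exchanged.

{\bf The obstruction.} Let $V$ be as in Theorem~\ref{thm:2}. If $Dx\in\mathcal T_j$ and $v\in\ker D$, then $D$ maps $x+v$, $x-v$ and $v$ into $\mathcal T_j$ as well. By continuity, $V$ is given by the same matrix $P_j$ at all four points. Hence
\begin{equation}\label{eq:parallelogram}
V(x+v)+V(x-v)=2V(x)+2V(v)\ge2V(v).
\end{equation}
This expresses the observation in \cite{Erlandsen25} that all $P_j$ share their block on $\ker D$. In particular, $|v|_V\coloneqq\sqrt{V(v)}$ is a norm on $\ker D$.

Suppose that $2d<3s\nu$. Then there is a nonzero $w\in\mathcal W^s$ with $D\iota_1w=D\iota_2w=0$, and the vector $v$ in \eqref{eq:exact} belongs to $\ker D$. Apply \eqref{eq:parallelogram} with $x$ the midpoint of $\varphi_T(\iota_1w)$ and $\varphi_T(-\iota_1w)$. Since $V$ is nonincreasing along solutions,
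\begin{equation*}
2V(v)\le V(\varphi_T(\iota_1w))+V(\varphi_T(-\iota_1w))\le2V(\iota_1w).
\end{equation*}
By \eqref{eq:exact}, the triangle inequality, and symmetry between the two blocks,
\begin{equation*}
\frac\mu2|\iota_2w|_V\le(1+e^\ell)|\iota_1w|_V,\qquad\frac\mu2|\iota_1w|_V\le(1+e^\ell)|\iota_2w|_V .
\end{equation*}
Both norms are positive, so adding these inequalities contradicts \eqref{eq:mu}. Therefore $d\ge3s\nu/2$. Finally, $s\ge m/3$, $\nu\ge\kappa\ell/(3200\pi)$ and $\ell\ge\log M/(2\log10^6)$, which proves Theorem~\ref{thm:2}.\hfill$\square$

\section{Example}\label{sec:example}
\begin{example}
Consider a heat equation, discretised at $n$ points, with a heater that acts only when the measured temperature is negative:
\begin{equation*}
\dot x=f(x)\coloneqq Ax+b\,(Cx)_-,\qquad A=(n+1)^2\operatorname{tridiag}(1,-2,1).
\end{equation*}
The vector $b$ and the unit row vector $C$ have nonnegative entries and need not be collocated. We have $m=1$ and may take $L=4(n+1)^2+|b|$. The matrix $e^{At}$ has nonnegative entries, and $\|e^{At}\|\le e^{-2t}$.

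For any curve $x$, put $\zeta\coloneqq\dot x-f(x)$, and let $\tilde x$ solve $\dot{\tilde x}=A\tilde x+\zeta$ with $\tilde x(0)=x(0)$. Positivity gives $Cx\ge C\tilde x$, so $(Cx)_-\le|\tilde x|$. Variation of constants then yields
\begin{equation*}
|x(t)|\le(1+|b|)\big(e^{-t}|x(0)|+\|\zeta\|\big).
\end{equation*}
Since $|\zeta|\le2L\,\omega(x,\dot x/L)$, estimate \eqref{eq:robust} holds with $\alpha=1$ and $M^2=8L^3$. With these constants $\kappa=L>n$, so \ref{item:gen} gives no reduction in dimension. However, $A=A^\top\preceq0$, and \ref{item:sym} shows that \eqref{eq:LMI} is feasible on a partition of dimension $O(\log^2(n+|b|))$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For conewise linear Lur'e systems with a fixed number of outputs and a fixed stability margin, the PWQ LMIs are feasible on a partition whose size is bounded independently of the order of the plant. In the discontinuous case, the margin is measured by the robust estimate \eqref{eq:robust}. For continuous systems with $m\ge2$ and sufficiently large $L/\alpha$ and $M$, the number of signals that must be partitioned is $\Theta(m(L/\alpha)\log M)$ in the worst case. A matching lower bound for a single switching output, and the exact growth of the number of cones, remain open.

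\end{document}
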